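\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fail}{\mathcal{F}_T}

\title{The Optimal Failure Exponent of\\ Distributed Learning Over-the-Air}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ wireless devices that minimize a $c$-strongly convex loss in $d$ dimensions by communicating with a parameter server over a Gaussian multiple access channel, with power $\bar P$ per device and noise variance $\sigma^2$. Amiri and G\"und\"uz bounded by $O(1/T)$ the probability that their analog scheme fails to reach squared error $\varepsilon$ in $T$ iterations, for $\varepsilon$ above a positive floor. We remove the floor and determine the best failure probability of the final model, on the exponential scale, over all codes with feedback. If the local gradient norms are at most $G$ on average over the devices, and the gradient noise is $\nu^2$-sub-Gaussian, the optimal exponent is exactly $\min\{\bar P/(2\sigma^2),\,Mc^2\varepsilon/(2\nu^2)\}$. This holds for every nontrivial accuracy, every dimension and every bandwidth. If the bound $G$ holds at each device, superposition can raise the exponent. With exact local gradients and $\rho=Mc\sqrt\varepsilon/G$, the optimum in units of $\bar P/(2\sigma^2)$ is $1$ for $\rho<1$. For $\rho>1$, up to the last integer in the admissible range, it is $\max\{2,\rho^2\}$ within a factor $1+O(\log d/d)$. Two analog schemes, for which we give finite-horizon bounds, and one digital scheme attain these exponents.
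\end{abstract}

\section{Introduction}

Sensors, phones and vehicles often hold data that is too large or too private to upload. In federated learning (FL) they keep this data and train a common model through a parameter server (PS). With $F_m$ denoting the loss of device $m$ on its own data, the task is to minimize
\begin{equation}
F(\bth)=\frac1M\sum\nolimits_{m=1}^M F_m(\bth),\qquad \bth\in\mathbb R^d .
\end{equation}
The basic method is distributed stochastic gradient descent (DSGD), in which device $m$ evaluates an estimate $\bs g_m(t)$ of $\nabla F_m(\bth_t)$ and the PS sets
\begin{equation}
\bth_{t+1}=\bth_t-\frac{\eta_t}{M}\sum\nolimits_{m=1}^M\bs g_m(t).
\end{equation}
At the wireless edge the gradients cross a noisy multiple access channel (MAC), so a training run may end far from the minimizer $\bth^*$. We ask how small the probability of such a failure can be made with given power and bandwidth.

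\subsection{Prior Works}

Amiri and G\"und\"uz \cite{AG} formulated this problem and proposed A-DSGD, which sends sparsified and randomly projected gradients without coding. Let $E_T$ be the event that no iterate up to time $T$ satisfies $\|\bth_t-\bth^*\|^2\le\varepsilon$. Using the supermartingale method of \cite{DeSa}, their Theorem~1 gives $\Pr\{E_T\}=O(1/T)$. For large $T$ its step-size condition requires $c\sqrt\varepsilon>2\lambda G/(1-\lambda)$, where $\lambda^2$ is the fraction of discarded coordinates, so $\varepsilon$ cannot be small. The analysis also treats the scaling factors of the devices as equal, and replaces the sparse decoder by an asymptotic Gaussian model.

Later analyses of over-the-air FL cover fading, heterogeneous data, clipping and sketching \cite{SC,COTAF,WXS,JLY}. For convex losses, Jha, Mayekar and Tyagi \cite{JMT} and Jha \cite{Jha} give lower bounds and nearly matching schemes, with one and with many devices, respectively. These works concern the expected error. Exponential tail bounds are known for SGD \cite{RSS,HLPR} and for FL without a channel model \cite{ZHM}, and large deviation rates of SGD are derived in \cite{BJK}. Applied to scaled analog transmission, such results give a failure exponent that vanishes as $\varepsilon\to0$. They do not say what the best code can achieve.

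For a single transmitter, reliability with feedback under a hard energy limit was studied by Wyner \cite{Wyner}, Pinsker \cite{Pinsker} and Shepp \emph{et al.} \cite{SWWZ}. The constant $\bar P/(2\sigma^2)$ is the two-message exponent from that literature. We use the linear feedback idea of Schalkwijk and Kailath \cite{SK}, truncated at the energy limit as in \cite{Wyner}. Our digital code balances weights on the candidate messages, in the spirit of Berlekamp \cite{Ber}. Our strongest converse limits the cooperation of the transmitters through maximal correlation \cite{Wit}, as Lapidoth and Tinguely \cite{LT} did for Gaussian sources.

\subsection{Our Contributions}

We keep the channel, the power constraint and the unconstrained downlink of \cite{AG}, and design new schemes for them. We count a run as failed if its \emph{final} model is inaccurate. This event contains $E_T$, so our achievability bounds also apply to $\Pr\{E_T\}$.
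\begin{itemize}
\item Theorem~\ref{thm:finite} replaces the $O(1/T)$ bound by explicit exponential bounds that hold for every $\varepsilon>0$ and involve no approximation. The loss need not be smooth, and the local losses need not be convex.
\item Theorem~\ref{thm:av} gives the exact optimal exponent when, as in \cite{AG}, the gradient bound holds on average over the devices. With exact local gradients it is $\bar P/(2\sigma^2)$, however small $\varepsilon$ is.
\item Theorem~\ref{thm:ind} treats a gradient bound at each device. With exact local gradients the exponent has two plateaus, followed by a range in which plain analog superposition is optimal among all feedback codes within a factor $1+O(\log d/d)$.
\end{itemize}
We are not aware of an earlier determination of this exponent. We add two hypotheses to those of \cite{AG}. The domain is bounded, since no strongly convex function has bounded gradients on all of $\mathbb R^d$. The gradient noise is sub-Gaussian, which includes the full-batch local gradients used in \cite{AG}. Proposition~\ref{prop:tail} shows that bounded variance is enough for exponential decay, and that a first moment bound alone permits no uniform convergence of the final model.

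\subsection{Notations}

We write $[i]=\{1,\dots,i\}$ and $x_+=\max\{x,0\}$. Norms are Euclidean and logarithms are natural. For $\bs\zeta\sim\mathcal N(\bs0,\bs I_d)$ and $0\le\alpha<1$ we will use
\begin{equation}\label{eq:gauss}
\E\, e^{\ip{\bs\zeta}{\bs x}+\alpha\|\bs\zeta\|^2/2}=(1-\alpha)^{-d/2}\,e^{\|\bs x\|^2/(2(1-\alpha))}.
\end{equation}
By Markov's inequality, a chi-square variable with $D$ degrees of freedom therefore satisfies
\begin{equation}\label{eq:chi}
\Pr\{\chi^2_D\ge x\}\le\gamma^{-D/2}e^{-(1-\gamma)x/2},\qquad 0<\gamma<1 .
\end{equation}

\section{System Model}

The model lies in the ball $\Theta=\{\bth:\|\bth\|\le R\}$. Each $F_m$ is differentiable, $F$ is $c$-strongly convex on $\Theta$, and $\bth^*$ minimizes $F$ over $\Theta$. In particular,
\begin{equation}\label{eq:mono}
\ip{\nabla F(\bth)}{\bth-\bth^*}\ge c\|\bth-\bth^*\|^2,\qquad\bth\in\Theta .
\end{equation}
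In iteration $t=0,\dots,T-1$, the PS broadcasts a point $\bth_t\in\Theta$ and the past channel outputs without error. Device $m$ obtains $\bs g_m(t)=\nabla F_m(\bth_t)+\bs\xi_m(t)$ and transmits $\bs x_m(t)\in\mathbb R^s$, where $s\ge1$. The PS observes
\begin{equation}
\bs y(t)=\sum\nolimits_{m=1}^M\bs x_m(t)+\bs z(t),
\end{equation}
where $\bs z(t)\sim\mathcal N(\bs0,\sigma^2\bs I_s)$ is independent of everything generated before it.

A \emph{protocol} may use a shared random seed, which also accounts for any private randomization. The point $\bth_t$, $0\le t\le T$, is any measurable function of the seed and the outputs before time $t$. The input $\bs x_m(t)$ is any measurable function of these and of $\bs g_m(0),\dots,\bs g_m(t)$. As in \cite{AG}, the power constraint contains no expectation. For all arguments of the encoders we require
\begin{equation}\label{eq:power}
\frac1T\sum\nolimits_{t=0}^{T-1}\|\bs x_m(t)\|^2\le\bar P,\qquad m\in[M].
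\end{equation}
The failure event is $\Fail=\{\|\bth_T-\bth^*\|^2>\varepsilon\}$.

Our schemes use a bound $\bar G\ge\max_m\sup_\Theta\|\nabla F_m\|$, specified in Section~\ref{sec:conv}. Each of them performs $K$ updates
\begin{equation}\label{eq:sgd}
\bvt_0=\bs0,\qquad \bvt_j=\Pi_\Theta\Big(\bvt_{j-1}-\frac{\hat{\bs g}_j}{cj}\Big),\quad j\in[K],
\end{equation}
and outputs $\bth_T=\bvt_K$, where $\Pi_\Theta$ is the projection onto $\Theta$. They differ in how the PS obtains $\hat{\bs g}_j$.

\section{Digital DSGD with an Erased Device (DE-DSGD)}\label{sec:dig}

This scheme is for exact local gradients and $M\ge2$. Its code lets the PS identify the one device whose message may have been corrupted.

Fix integers $K,L$ and a finite $\Delta$-net $\mathcal Q$ of the ball of radius $\bar G$, with $|\mathcal Q|\ge2$. Let $\mathcal V$ be the finite set of points that \eqref{eq:sgd} can visit when every $\hat{\bs g}_j$ has the form $(\bs q_1+\dots+\bs q_{M-1})/M$ with $\bs q_i\in\mathcal Q$. The PS first broadcasts each point of $\mathcal V$. Device $m$ rounds its gradients at these points to $\mathcal Q$, and the resulting table is its message $w_m\in\mathcal W\triangleq\mathcal Q^{\mathcal V}$.

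The devices then transmit in turn. Each sends $L$ symbols in $\mathbb R^2$ of norm $b=(T\bar P/L)^{1/2}$, using two iterations per symbol. The $l$-th symbol for message $w$ is $b\bs u_{w,l}$, and $\bs y_l\in\mathbb R^2$ is the received symbol. Define
\begin{equation}
\Gamma_w(l)=\sum\nolimits_{i=1}^l\|\bs y_i-b\bs u_{w,i}\|^2,\qquad
q_l(w,w')\propto\exp\Big(-\frac{\Gamma_w(l-1)+\Gamma_{w'}(l-1)}{4b^2}\Big),
\end{equation}
where $q_l$ is a probability distribution on ordered pairs of \emph{distinct} messages. Let $p_l$ be its marginal. The unit vectors $\bs u_{w,l}$ are chosen by a fixed rule, given in Appendix~\ref{app:code}, so that
\begin{equation}\label{eq:balance}
\sum\nolimits_{w}p_l(w)\,\bs u_{w,l}=\bs0 .
\end{equation}
Both the device and the PS can compute them from the past outputs.

Write $\Gamma^m_w$ for $\Gamma_w(L)$ in the turn of device $m$. The PS decodes $\hat w_m\in\arg\min_w\Gamma^m_w$ and erases one device $m_0\in\arg\max_m\Gamma^m_{\hat w_m}$. It then runs \eqref{eq:sgd} by itself, with $\hat{\bs g}_j=\frac1M\sum_{m\ne m_0}\hat w_m(\bvt_{j-1})$.

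\begin{remark}
DE-DSGD needs $T\ge|\mathcal V|+2ML$, and $\mathcal V$ is very large. We use it only to establish the exponent in one window of accuracies.
\end{remark}

\section{Analog DSGD}

The analog schemes divide time into $K=\lfloor T/(n+\ell)\rfloor$ frames. In each frame a device averages $n$ gradients at the same point, and $\ell$ further iterations are spent on transmission; see Algorithm~\ref{alg}. A \emph{block} consists of $d$ real channel uses and occupies $\lceil d/s\rceil$ iterations. For a parameter $\gamma\in(0,1/2)$ we set
\begin{equation}\label{eq:a}
a^2=\frac{T\bar P}{K(1+\gamma)^2\bar G^2}.
\end{equation}

\begin{algorithm}[t]
\caption{SA-DSGD and FA-DSGD}\label{alg}
\begin{algorithmic}[1]
\For{$j=1,\dots,K$}
\State The PS broadcasts $\bvt_{j-1}$ throughout the frame.
\State Each device $m$ averages $n$ stochastic gradients at $\bvt_{j-1}$.
\State It projects the average onto the ball of radius $(1+\gamma)\bar G$ and obtains $\bs h_m$.
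\State The devices transmit, and the PS forms $\hat{\bs g}_j$ as in \eqref{eq:SA} or \eqref{eq:FA}.
\State The PS computes $\bvt_j$ by \eqref{eq:sgd}.
\EndFor
\end{algorithmic}
\end{algorithm}

In \emph{superposed analog} DSGD (SA-DSGD), which is scaled transmission as in \cite{SC,JMT}, all devices send $a\bs h_m$ in the same block. Thus $\ell=\lceil d/s\rceil$, and \eqref{eq:power} holds by \eqref{eq:a}. Dividing the output by $Ma$ gives
\begin{equation}\label{eq:SA}
\hat{\bs g}_j=\frac1M\sum\nolimits_m\bs h_m+\bs n_j,\qquad \bs n_j\sim\mathcal N\Big(\bs0,\frac{\sigma^2}{M^2a^2}\bs I_d\Big).
\end{equation}

\subsection{Noise Cancellation Through Feedback}

In \emph{feedback analog} DSGD (FA-DSGD), a device spends at most a fraction $\gamma$ of its energy on gradients and saves the rest to cancel noise. Each device has $N$ blocks of its own in every frame, so $\ell=MN\lceil d/s\rceil$. Denote their inputs, noises and outputs by $\bs x^{(i)},\bs z^{(i)},\bs y^{(i)}$. Device $m$ sends
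\begin{equation}
\bs x^{(1)}=\sqrt\gamma\,a\bs h_m,\qquad \bs x^{(i+1)}=\bs x^{(i)}-\bs y^{(i)}=-\bs z^{(i)},\quad i\in[N-1].
\end{equation}
The partial sums of the outputs telescope:
\[
\bs y^{(1)}+\dots+\bs y^{(i)}=\sqrt\gamma\,a\bs h_m+\bs z^{(i)},\qquad i\in[N].
\]
The PS thus has $N$ observations of $\bs h_m$ with independent noises. It averages them over $i$ and $m$ and divides by $\sqrt\gamma\,a$, which gives
\begin{equation}\label{eq:FA}
\hat{\bs g}_j=\frac1M\sum\nolimits_m\bs h_m+\bs n_j,\qquad \bs n_j\sim\mathcal N\Big(\bs0,\frac{\sigma^2}{\gamma MNa^2}\bs I_d\Big).
\end{equation}
A device whose next block would violate \eqref{eq:power} stays silent from then on. Equation \eqref{eq:FA} describes the scheme without this cutoff, and we bound the probability of a cutoff separately.

\begin{remark}
The energy spent on cancellation is at most the energy of the noise being cancelled. A device therefore runs out only if the noise in its blocks carries almost the whole budget $T\bar P$, whatever the target accuracy.
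\end{remark}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}

\begin{assumption}\label{as:grad}
For some $G>cR$, one of the following holds on $\Theta$:
\[
\text{(av)}\quad \frac1M\sum\nolimits_m\|\nabla F_m(\bth)\|\le G,\qquad\qquad
\text{(ind)}\quad \max_m\|\nabla F_m(\bth)\|\le G .
\]
We take $\bar G=MG$ under (av) and $\bar G=G$ under (ind).
\end{assumption}

Condition (av) follows from \cite[Assumption 1]{AG} by Jensen's inequality, and also from (ind). In both cases $\|\nabla F\|\le G$.

\begin{assumption}\label{as:noise}
Given the past, $\bs\xi_1(t),\dots,\bs\xi_M(t)$ are independent, the law of $\bs\xi_m(t)$ depends only on $m$ and $\bth_t$, and $\E\,e^{\ip{\bs\lambda}{\bs\xi_m(t)}}\le e^{\nu^2\|\bs\lambda\|^2/2}$ for all $\bs\lambda\in\mathbb R^d$. Exact local gradients correspond to $\nu=0$.
\end{assumption}

\begin{definition}
Let $p_T^*$ be the infimum over protocols of the supremum of $\Pr\{\Fail\}$ over all losses and noise laws satisfying the assumptions. The optimal failure exponent is the decay rate of $p_T^*$, with all other parameters fixed and known. It is denoted by $I_{\rm av}$ or $I_{\rm ind}$ according to the form of Assumption~\ref{as:grad}. Lower bounds on it refer to $\liminf_T(-T^{-1}\log p_T^*)$ and upper bounds to the $\limsup$, so an equality asserts that the limit exists.
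\end{definition}

We will express the results through
\begin{equation}
R_*=\min\Big\{R,\frac Gc-R\Big\},\quad I_0=\frac{\bar P}{2\sigma^2},\quad \rho=\frac{Mc\sqrt\varepsilon}{G},\quad\rho_*=\frac{McR_*}{G},\quad\beta=\frac{M\nu^2\bar P}{G^2\sigma^2}.
\end{equation}
If $\bth^*\ne\bs0$, then \eqref{eq:mono} at $\bth=-R\bth^*/\|\bth^*\|$ gives $c(R+\|\bth^*\|)\le G$. Hence $\|\bth^*\|\le R_*$, and the output $\bs0$ never fails when $\sqrt\varepsilon\ge R_*$. The nontrivial range is therefore $0<\rho<\rho_*$. Note that $\rho_*\le M/2$.

The first three lemmas are used for achievability.

\begin{lemma}\label{lem:sgd}
In \eqref{eq:sgd}, let $\bs e_j=\hat{\bs g}_j-\nabla F(\bvt_{j-1})$.

(a) We always have $c\|\bvt_K-\bth^*\|\le G/\sqrt K+K^{-1}\sum_j\|\bs e_j\|$.

(b) Let $\omega>0$. Suppose that, given the past, $\E\,e^{\ip{\bs\lambda}{\bs e_j}}\le C e^{K\omega\|\bs\lambda\|^2/2}$ for all $j$ and $\bs\lambda$. Then $\Pr\{\|\bvt_K-\bth^*\|^2>\varepsilon\}\le C^K\Phi(\omega)$, where
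\begin{equation}
\Phi(\omega)\triangleq\exp\Big(-\frac{1}{2\omega}\Big(c\sqrt\varepsilon-\sqrt{G^2/K+d\omega}\Big)_+^2\Big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:sgd}.\end{proof}

\begin{lemma}\label{lem:clip}
Suppose that the integer $n\ge1$ satisfies
\begin{equation}\label{eq:n}
n\ge\frac{\nu^2\big(d\log(1/\gamma)+2\log(MT)\big)}{\gamma^3\bar G^2}.
\end{equation}
Then, given the past at the start of frame $j$, for all $\bs\lambda$,
\[
\E\,e^{\ip{\bs\lambda}{\bs h_m-\nabla F_m(\bvt_{j-1})}}\le\Big(1+\frac1{MT}\Big)\exp\Big(\frac{\nu^2\|\bs\lambda\|^2}{2n(1-2\gamma)}\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:clip}.\end{proof}

\begin{lemma}\label{lem:code}
Unit vectors satisfying \eqref{eq:balance} exist. For every received sequence and all $w\ne w'$,
\begin{equation}\label{eq:pair}
\Gamma_w(L)+\Gamma_{w'}(L)\ge\Gamma_*\triangleq2T\bar P\Big(1-\frac{4\log|\mathcal W|}{L}\Big).
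\end{equation}
If the total noise energy in the $ML$ symbols of DE-DSGD is less than $\Gamma_*$, then $\hat w_m=w_m$ for all $m\ne m_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:code}.\end{proof}

For the converses, fix a protocol and $k\in\{0,\dots,M\}$, and consider
\begin{equation}\label{eq:hard}
F_m(\bth)=\frac{c_m}{2}\|\bth\|^2-\ip{\bs\mu_m}{\bth},\qquad c_m\ge0,\quad\sum\nolimits_mc_m=cM,
\end{equation}
with fixed $c_m$ and a bounded random $\bs\mu=(\bs\mu_1,\dots,\bs\mu_M)$. The minimizer is $\sum_m\bs\mu_m/(cM)$ whenever this point is in $\Theta$. Devices $m\le k$ receive exact gradients, and the others have $\mathcal N(\bs0,\nu^2\bs I_d)$ gradient noise. If $\nu=0$, we require $\bs\mu_m=\bs0$ for $m>k$ and omit all terms containing $\nu^{-2}$.

A \emph{history} $\mathsf H$ lists the seed, the channel outputs, and the gradients of devices $m>k$. It determines $\bth_0,\dots,\bth_T$. For $m\le k$, the concatenated input $\bs X_m\in\mathbb R^{sT}$ is therefore a function of $\mathsf H$ and $\bs\mu_m$ alone, and $\|\bs X_m\|^2\le T\bar P$. Let $\E_{\bs\mu}$ and $\Pr_{\bs\mu}$ refer to the prior of $\bs\mu$, with $\mathsf H$ held fixed as an argument. Define
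\begin{equation}\label{eq:J}
\bs X=\sum_{m\le k}\bs X_m,\qquad\bar{\bs X}=\E_{\bs\mu}\bs X,\qquad
J=\frac{\|\bs X-\bar{\bs X}\|^2}{\sigma^2}+\frac{T}{\nu^2}\sum_{m>k}\|\bs\mu_m\|^2 .
\end{equation}

\begin{lemma}\label{lem:com}
Let $\Lambda,p>0$. Suppose that, for every history, $\E_{\bs\mu}J\le\Lambda$ and $\Pr_{\bs\mu}\{J\le\Lambda,\ \|\bth_T-\bth^*\|^2>\varepsilon\}\ge p$. Then, for some value of $\bs\mu$,
\[
\Pr\{\Fail\}\ge\frac p2\exp\Big(-\frac\Lambda2-\sqrt{2\Lambda/p}\Big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:com}.\end{proof}

\begin{lemma}\label{lem:sphere}
Let $d\ge3$. Let $\bs w,\bs w'$ be the images, under a uniformly random orthogonal matrix, of two unit vectors with inner product $\kappa\in[0,1]$.

(a) For a unit vector $\bs u$ and $0\le x<1$, $\Pr\{\ip{\bs w}{\bs u}\ge x\}\le e^{-dx^2/2}$.

(b) For bounded vector-valued functions $f,g$ with mean zero on the sphere,
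\[
\E\ip{f(\bs w)}{g(\bs w')}\le\Big(\kappa+\frac1{d-1}\Big)\sqrt{\E\|f(\bs w)\|^2\;\E\|g(\bs w')\|^2}.
\]
\end{lemma}
\begin{proof}
Part (a) is the standard cap bound \cite[Lemma 2.2]{Ball}. For (b), given $\bs w$, the vector $\bs w'$ is uniform among the unit vectors having inner product $\kappa$ with $\bs w$. By the Funk--Hecke formula and Laplace's integral representation \cite[Ch.~2]{AH}, the operator $g\mapsto\E[g(\bs w')\mid\bs w]$ multiplies spherical harmonics of degree $j$ by
\[
P_j(\kappa)=\E\big(\kappa+\mathrm i\sqrt{1-\kappa^2}\,U\big)^j,
\]
where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $P_1(\kappa)=\kappa$. The base of the power has modulus at most one, so for $j\ge2$ we have $|P_j(\kappa)|\le\kappa^2+\E U^2\le\kappa+1/(d-1)$. Expanding each coordinate of $f$ and $g$ in harmonics and applying the Cauchy--Schwarz inequality gives (b).
\end{proof}

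\subsection{Convergence Rate}

We begin with bounds for a finite number of iterations.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{as:grad} and~\ref{as:noise} and condition \eqref{eq:n} hold, let $K\ge1$, and set
\[
\omega_{\rm S}=\frac1{1-2\gamma}\Big(\frac{\nu^2}{MnK}+\frac{\bar G^2\sigma^2}{M^2\bar PT}\Big),\qquad
\omega_{\rm F}=\frac1{1-2\gamma}\Big(\frac{\nu^2}{MnK}+\frac{\bar G^2\sigma^2}{\gamma MN\bar PT}\Big).
\]
For every $\varepsilon>0$,
\begin{align}
\Pr\{E_T\}\le\Pr\{\Fail\}&\le e\,\Phi(\omega_{\rm S})&&\text{for SA-DSGD},\label{eq:finS}\\
\Pr\{E_T\}\le\Pr\{\Fail\}&\le e\,\Phi(\omega_{\rm F})+M\gamma^{-KNd/2}e^{-(1-\gamma)^2I_0T}&&\text{for FA-DSGD}.\label{eq:finF}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

For example, take $\nu=0$, $n=1$ and $\gamma=1/4$. With probability at least $1-\delta$, SA-DSGD has
\[
\|\bth_T-\bth^*\|^2=O\Big(\frac1{c^2T}\Big(G^2\Big\lceil\frac ds\Big\rceil+\frac{\bar G^2\sigma^2(d+\log(1/\delta))}{M^2\bar P}\Big)\Big),
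\]
so there is no error floor. Our main result states that, under (av), no protocol has a better exponent than FA-DSGD.

\begin{theorem}\label{thm:av}
For all $M,d,s\ge1$, $\nu\ge0$ and $0<\sqrt\varepsilon<R_*$,
\begin{equation}\label{eq:main}
I_{\rm av}=\min\Big\{\frac{\bar P}{2\sigma^2},\ \frac{Mc^2\varepsilon}{2\nu^2}\Big\},
\end{equation}
where the second term is infinite if $\nu=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:av}.\end{proof}

Under (av), the location of $\bth^*$ may be known to a single device, which is why the first term does not grow with $M$. Under (ind), the linear term of one device in \eqref{eq:hard} moves the minimizer by at most $G/(cM)$. More than $\rho$ devices are then needed to move it beyond $\sqrt\varepsilon$, and their signals can add coherently.

\begin{theorem}\label{thm:ind}
Let $0<\rho<\rho_*$.

(i) If $\rho<1$ or $\rho^2\le\beta$, then $I_{\rm ind}$ equals the right side of \eqref{eq:main}.

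(ii) If $\nu=0$ and $\rho>1$, then $\max\{2,\rho^2\}\le I_{\rm ind}/I_0\le(\lfloor\rho\rfloor+1)^2$. If in addition $d\ge9$ and $\rho<\lfloor\rho_*\rfloor$, then
\begin{equation}\label{eq:highd}
\max\{2,\rho^2\}\le\frac{I_{\rm ind}}{I_0}\le\frac{\max\{2,\rho^2\}}{1-\delta_d},\qquad\delta_d\triangleq\frac{4+2\log d}{d}.
\end{equation}

(iii) For every $\nu\ge0$ and $\rho\ge1$,
\begin{equation}
\frac{\rho^2}{1+\beta}\le\frac{I_{\rm ind}}{I_0}\le\frac{\rho^2}{1+\beta}\cdot\frac{1+4/\rho}{1-(\rho+1)/M}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ind}.\end{proof}

With exact gradients and large $d$, the normalized exponent thus jumps from $1$ to $2$ at $\rho=1$, stays at $2$ until $\rho=\sqrt2$, and then follows $\rho^2$. The three pieces are attained by FA-DSGD, DE-DSGD and SA-DSGD, respectively. For the dimension $d=7850$ used in \cite{AG}, the two sides of \eqref{eq:highd} differ by less than $0.3\%$. By (iii), SA-DSGD is also asymptotically optimal when $1\ll\rho\ll M$, in every dimension and at every level of gradient noise.

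\begin{remark}
Suppose that at most one device transmits in each channel use, under a schedule determined by the seed and the past outputs. For a fixed history the $\bs X_m$ then have disjoint supports, so $k^2$ can be replaced by $k$ in \eqref{eq:two} below. Under (ind), such protocols have exponent at most $(\lfloor\rho\rfloor+1)I_0$, whereas superposition attains $\rho^2I_0$ when $\nu=0$.
\end{remark}

Finally, we consider weaker conditions on the gradient noise.

\begin{proposition}\label{prop:tail}
Let (av) hold and $0<\sqrt\varepsilon<R_*$. Replace the sub-Gaussian bound in Assumption~\ref{as:noise} by $\E\bs\xi_m(t)=\bs0$ and one of the following conditions.

(a) If $\E\|\bs\xi_m(t)\|^2\le\nu^2$, then SA-DSGD achieves $\Pr\{\Fail\}\le e^{-\Omega(T)}$ uniformly over the class.

(b) If only $\frac1M\sum_m\E\|\bs g_m(t)\|\le G$ is required, then $p_T^*\ge1/2$ for every $T$.
\end{proposition}
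\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

\begin{remark}
The converses concern the final model. No converse holds for $E_T$ at large $T$, because a PS that broadcasts a $\sqrt\varepsilon$-net of $\Theta$ makes $E_T$ impossible without learning anything.
\end{remark}

\section{Conclusions}

We have determined the optimal failure exponent of strongly convex learning over a Gaussian MAC under an average gradient bound. It is the smaller of a channel term and a sampling term, and it depends on neither the bandwidth nor the dimension. Under a bound at each device, the same formula holds at high accuracy, while superposition can increase the exponent at lower accuracy. In the latter range, $\rho\ge1$, our bounds meet only in limits, and the exact value for fixed $d$ and $M$ remains open. It is also open whether the exponent of DE-DSGD can be reached by an efficient scheme.

\appendices

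\section{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}

Let $U_j=cj\|\bvt_j-\bth^*\|$ and $\bs V_j=cj(\bvt_{j-1}-\bth^*)-\nabla F(\bvt_{j-1})$, so that $U_0=0$. The projection is nonexpansive. Together with \eqref{eq:mono} and $\|\nabla F\|\le G$, this gives
\begin{equation}\label{eq:rec}
U_j\le\|\bs V_j-\bs e_j\|,\qquad
\|\bs V_j\|^2\le c^2(j^2-2j)\|\bvt_{j-1}-\bth^*\|^2+G^2\le U_{j-1}^2+G^2 .
\end{equation}
For $x\ge0$ we have $((G\sqrt{j-1}+x)^2+G^2)^{1/2}\le G\sqrt j+x$. Induction yields $U_j\le G\sqrt j+\sum_{i\le j}\|\bs e_i\|$, which is (a).

For (b), put $v=K\omega$, take $\tau>0$, and let $\tau_j=\tau+jv$. Let $\E_j$ denote expectation given the past before step $j$, which determines $\bs V_j$. With an independent standard Gaussian vector $\bs\zeta$, two applications of \eqref{eq:gauss} give
\begin{align*}
\E_j\,e^{U_j^2/(2\tau_j)}
&\le\E_{\bs\zeta}\E_j\,e^{\ip{\bs\zeta}{\bs V_j-\bs e_j}/\sqrt{\tau_j}}
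\le C\,\E_{\bs\zeta}\,e^{\ip{\bs\zeta}{\bs V_j}/\sqrt{\tau_j}+v\|\bs\zeta\|^2/(2\tau_j)}\\
&=C\Big(\frac{\tau_j}{\tau_{j-1}}\Big)^{d/2}e^{\|\bs V_j\|^2/(2\tau_{j-1})}.
\end{align*}
We insert \eqref{eq:rec} and iterate. With $A^2=K(G^2+dv)$,
\[
\E\,e^{U_K^2/(2\tau_K)}\le C^K(1+Kv/\tau)^{d/2}e^{KG^2/(2\tau)}\le C^Ke^{A^2/(2\tau)} .
\]
For $u>A$ choose $\tau=KvA/(u-A)$, so that $\tau_K=Kvu/(u-A)$. Markov's inequality gives
\[
\Pr\{U_K>u\}\le C^K\exp\big(-(u-A)_+^2/(2Kv)\big).
\]
This is trivial for $u\le A$, since the hypothesis at $\bs\lambda=\bs0$ forces $C\ge1$. Taking $u=cK\sqrt\varepsilon$ proves (b).

\section{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

The case $\nu=0$ is immediate. Otherwise, let $\bar{\bs\xi}$ be the average of the $n$ noise vectors, and put $v=\nu^2/n$. Then $\E\,e^{\ip{\bs\lambda}{\bar{\bs\xi}}}\le e^{v\|\bs\lambda\|^2/2}$, and by \eqref{eq:gauss},
\begin{equation}\label{eq:sq}
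\E\,e^{(1-\gamma)\|\bar{\bs\xi}\|^2/(2v)}=\E\,e^{\sqrt{(1-\gamma)/v}\,\ip{\bs\zeta}{\bar{\bs\xi}}}\le\E\,e^{(1-\gamma)\|\bs\zeta\|^2/2}=\gamma^{-d/2}.
\end{equation}
Let $\bs\psi=\bs h_m-\nabla F_m(\bvt_{j-1})$. Since $\|\nabla F_m\|\le\bar G$, we always have $\|\bs\psi\|\le\|\bar{\bs\xi}\|$, and $\bs\psi=\bar{\bs\xi}$ when $\|\bar{\bs\xi}\|\le\gamma\bar G$. The latter event contributes at most $e^{v\|\bs\lambda\|^2/2}$ to $\E\,e^{\ip{\bs\lambda}{\bs\psi}}$. On its complement,
\[
\ip{\bs\lambda}{\bs\psi}\le\frac{v\|\bs\lambda\|^2}{2(1-2\gamma)}+\frac{(1-2\gamma)\|\bar{\bs\xi}\|^2}{2v}
\le\frac{v\|\bs\lambda\|^2}{2(1-2\gamma)}+\frac{(1-\gamma)\|\bar{\bs\xi}\|^2}{2v}-\frac{\gamma^3\bar G^2}{2v}.
\]
Condition \eqref{eq:n} says that $\gamma^{-d/2}e^{-\gamma^3\bar G^2/(2v)}\le1/(MT)$. By \eqref{eq:sq}, the complement contributes at most $(MT)^{-1}e^{v\|\bs\lambda\|^2/(2(1-2\gamma))}$. Adding the two contributions proves the lemma.

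\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

Under $q_l$, a message $w$ is equally likely to be the first or the second member of the pair, and it cannot be both. Hence $p_l(w)\le1/2$. Order the messages, and let $w_0$ be the first at which the cumulative mass exceeds $1/2$. The messages before $w_0$, the message $w_0$, and those after it form three groups, each of mass at most $1/2$. These masses sum to one, so they are the side lengths of a possibly degenerate triangle. Traverse the triangle and assign to each group the unit direction of its side, choosing any direction for a side of length zero. This gives \eqref{eq:balance}.

Let $Z_l=\sum_{w\ne w'}\exp(-(\Gamma_w(l)+\Gamma_{w'}(l))/(4b^2))$. Expanding the squares, we obtain
\[
\frac{Z_l}{Z_{l-1}}=\exp\Big(-\frac12-\frac{\|\bs y_l\|^2}{2b^2}\Big)\,
\E_{q_l}\exp\Big(\frac{\ip{\bs y_l}{\bs u_{w,l}+\bs u_{w',l}}}{2b}\Big).
\]
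The last exponent has mean zero under $q_l$ by \eqref{eq:balance}, and its absolute value is at most $\|\bs y_l\|/b$. Hoeffding's lemma bounds the expectation by $\exp(\|\bs y_l\|^2/(2b^2))$. Therefore $Z_L\le|\mathcal W|^2e^{-L/2}$. Each term of $Z_L$ obeys the same bound, which is \eqref{eq:pair} because $Lb^2=T\bar P$.

The noise energy in the turn of device $m$ is $\Gamma^m_{w_m}$. If $\hat w_m\ne w_m$ for some $m\ne m_0$, then the definitions of $\hat w_{m_0}$ and $m_0$ give
\[
\Gamma^m_{w_m}+\Gamma^{m_0}_{w_{m_0}}\ge\Gamma^m_{w_m}+\Gamma^{m_0}_{\hat w_{m_0}}\ge\Gamma^m_{w_m}+\Gamma^m_{\hat w_m}\ge\Gamma_* .
\]
This proves the last claim.

\section{Proof of Lemma~\ref{lem:com}}\label{app:com}

Let $\mathbb P$ be the true joint law of $(\bs\mu,\mathsf H)$. Define a second law $\mathbb Q$ under which $\bs\mu$ has the same prior and $\mathsf H$ is generated independently of it, as follows. Each device $m>k$ receives $c_m\bth_t+\bs\xi_m(t)$, with $\bs\xi_m(t)\sim\mathcal N(\bs0,\nu^2\bs I_d)$, and applies its encoder. The channel output is
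\[
\bs y(t)=\bar{\bs X}(t)+\sum\nolimits_{m>k}\bs x_m(t)+\bs z(t).
\]
This is well defined, because the part $\bar{\bs X}(t)$ of $\bar{\bs X}$ belonging to iteration $t$ depends only on the seed and earlier outputs. Multiplying the ratios of the Gaussian conditional densities gives $d\mathbb P/d\mathbb Q=e^{S-J/2}$, where
\[
S=\frac1{\sigma^2}\sum_t\ip{\bs X(t)-\bar{\bs X}(t)}{\bs z(t)}-\frac1{\nu^2}\sum_t\sum_{m>k}\ip{\bs\mu_m}{\bs\xi_m(t)}.
\]
Under $\mathbb Q$ and given $\bs\mu$, this is a sum of martingale differences whose conditional variances add up to $J$. Thus $\E_{\mathbb Q}S^2=\E_{\mathbb Q}J\le\Lambda$, and Chebyshev's inequality gives $\mathbb Q\{S<-\sqrt{2\Lambda/p}\}\le p/2$.

Since $\bs\mu$ and $\mathsf H$ are independent under $\mathbb Q$, the hypothesis gives $\mathbb Q(\Fail\cap\{J\le\Lambda\})\ge p$. Hence there is a subset of $\Fail$ of $\mathbb Q$-probability at least $p/2$ on which $d\mathbb P/d\mathbb Q\ge\exp(-\Lambda/2-\sqrt{2\Lambda/p})$. The claimed bound follows for $\mathbb P(\Fail)$, which is an average over $\bs\mu$.

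\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Consider SA-DSGD, or FA-DSGD without the cutoff. By \eqref{eq:SA} and \eqref{eq:FA},
\[
\bs e_j=\frac1M\sum\nolimits_m\big(\bs h_m-\nabla F_m(\bvt_{j-1})\big)+\bs n_j ,
\]
and the $M+1$ terms are independent given the past. We apply Lemma~\ref{lem:clip} at $\bs\lambda/M$, substitute \eqref{eq:a} in the variance of $\bs n_j$, and use $(1+\gamma)^2\le1/(1-2\gamma)$. This verifies the hypothesis of Lemma~\ref{lem:sgd}(b) with $C=(1+1/(MT))^M$ and with $\omega=\omega_{\rm S}$ or $\omega_{\rm F}$. As $K\le T$, we have $C^K\le e$. This proves \eqref{eq:finS} and gives the first term of \eqref{eq:finF}.

Now run FA-DSGD with and without the cutoff on the same randomness. The runs coincide unless some device uses more than $T\bar P$ in the run without cutoff. In that run, the first blocks of a device use at most $K\gamma a^2(1+\gamma)^2\bar G^2=\gamma T\bar P$ in total. Its other blocks use at most the noise energy in its $KN$ blocks, which is distributed as $\sigma^2\chi^2_{KNd}$. The bound \eqref{eq:chi} with $x=(1-\gamma)T\bar P/\sigma^2$ and a union bound over the devices give the second term of \eqref{eq:finF}.

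\section{Proof of Theorem~\ref{thm:av}}\label{app:av}

\emph{Achievability.} Fix $\gamma$ and run FA-DSGD with $n=\lceil T^{1/2}\rceil$ and $N=\lceil T^{1/4}\rceil$. Condition \eqref{eq:n} holds for large $T$. Moreover,
\[
K\to\infty,\qquad \frac{nK}{T}\to1,\qquad KN=o(T),\qquad T\omega_{\rm F}\to\frac{\nu^2}{M(1-2\gamma)} .
\]
Thus \eqref{eq:finF} gives $I_{\rm av}\ge\min\{(1-2\gamma)Mc^2\varepsilon/(2\nu^2),\,(1-\gamma)^2I_0\}$. Let $\gamma\to0$.

\emph{Converse.} Choose $\rho'\in(\rho,\rho_*)$, weights $r_m\ge0$ with sum $\rho'$, and a unit vector $\bs u$. In \eqref{eq:hard}, let $\bs\mu_m=\pm r_mG\bs u$, with one uniformly random sign common to all devices. The two minimizers $\pm\rho'G\bs u/(cM)$ lie in $\Theta$ and are more than $2\sqrt\varepsilon$ apart. Every output therefore fails for at least one sign.

For a fixed history, let $\bs X^\pm$ be the two values of $\bs X$. Then $\|\bs X-\bar{\bs X}\|=\|\bs X^+-\bs X^-\|/2\le k\sqrt{T\bar P}$. Lemma~\ref{lem:com} applies with $p=1/2$ and $\Lambda=k^2T\bar P/\sigma^2+TG^2\nu^{-2}\sum_{m>k}r_m^2$. Hence any class containing both instances has exponent at most
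\begin{equation}\label{eq:two}
k^2I_0+\frac{G^2}{2\nu^2}\sum\nolimits_{m>k}r_m^2 .
\end{equation}
With $c_m=c$, condition (av) holds because $cR+\rho'G/M\le c(R+R_*)\le G$. The choice $k=1$, $r_1=\rho'$ gives $I_{\rm av}\le I_0$. If $\nu>0$, the choice $k=0$, $r_m=\rho'/M$, followed by $\rho'\downarrow\rho$, gives $I_{\rm av}\le Mc^2\varepsilon/(2\nu^2)$.

\section{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

\subsection{Achievability}

Since (ind) implies (av), we have $I_{\rm ind}\ge I_{\rm av}=I_0\min\{1,\rho^2/\beta\}$.

For SA-DSGD with $n=\lceil T^{1/2}\rceil$, we have $K\to\infty$ and
\[
T\omega_{\rm S}\to\frac{(1+\beta)G^2\sigma^2}{(1-2\gamma)M^2\bar P}.
\]
Using \eqref{eq:finS} and letting $\gamma\to0$ gives $I_{\rm ind}\ge I_0\rho^2/(1+\beta)$.

Now let $\nu=0$ and $\rho>1$, so that $M>2$ and $G/M<c\sqrt\varepsilon$. Run DE-DSGD with fixed $K$ and $\Delta$ satisfying $G/\sqrt K+G/M+\Delta\le c\sqrt\varepsilon$. If the tables of all devices $m\ne m_0$ are decoded correctly, then $\|\bs e_j\|\le G/M+\Delta$ for every $j$, and the run succeeds by Lemma~\ref{lem:sgd}(a). By Lemma~\ref{lem:code},
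\[
\Pr\{\Fail\}\le\Pr\{\sigma^2\chi^2_{2ML}\ge\Gamma_*\}.
\]
The set $\mathcal W$ depends on neither $L$ nor $T$. For fixed $L>4\log|\mathcal W|$ and $\gamma$, inequality \eqref{eq:chi} gives $I_{\rm ind}\ge2I_0(1-\gamma)(1-4\log|\mathcal W|/L)$. Letting $L\to\infty$ and $\gamma\to0$ yields $I_{\rm ind}\ge2I_0$. This proves all the lower bounds.

\subsection{Converse from Two Instances}

We use the instances of Appendix~\ref{app:av} with $r_m\le1$ and
\[
c_m=\frac{cM(1-r_m)}{M-\rho'} .
\]
These coefficients sum to $cM$. From $\rho'<\rho_*$ we get $cMR\le G(M-\rho')$, so $\|\nabla F_m\|\le c_mR+r_mG\le G$, and (ind) holds.

For $k=\lfloor\rho\rfloor+1$, take $\rho'\le k$, with $r_m=\rho'/k$ for $m\le k$ and $r_m=0$ otherwise. For $0\le k\le\rho$ and $\nu>0$, take $r_m=1$ for $m\le k$ and $r_m=(\rho'-k)/(M-k)$ otherwise. Letting $\rho'\downarrow\rho$ in \eqref{eq:two} gives, in both cases,
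\begin{equation}\label{eq:k}
\frac{I_{\rm ind}}{I_0}\le k^2+\frac{(\rho-k)_+^2}{\beta(1-k/M)},
\end{equation}
where the second term is absent if $k>\rho$. The choices $k=0$ and $k=\lfloor\rho\rfloor+1$ prove (i) and the first upper bound in (ii).

For (iii), note that $M>2\rho\ge\rho+1$. If $\beta>\rho$, then $k=0$ gives the bound $\rho^2/\beta\le(1+1/\rho)\rho^2/(1+\beta)$. If $\beta\le\rho$, put $x=\rho/(1+\beta)$ and $k=\lfloor x\rfloor+1\le\rho+1$. Then $(\rho-k)_+\le\beta x$, and \eqref{eq:k} gives
\[
\Big(1-\frac kM\Big)\frac{I_{\rm ind}}{I_0}\le(x+1)^2+\beta x^2=\frac{\rho^2}{1+\beta}\Big(1+\frac2\rho+\frac{1+\beta}{\rho^2}\Big)\le\frac{\rho^2}{1+\beta}\Big(1+\frac4\rho\Big).
\]

\subsection{Converse from a Random Rotation}

It remains to prove the upper bound in \eqref{eq:highd}. Set
\[
k=\lfloor\rho\rfloor+1,\qquad\alpha=\frac{2\log(2d)}{d},\qquad B=\max\Big\{2,\frac{\rho^2}{1-\alpha}\Big\}.
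\]
The hypotheses give $2\le k\le\rho_*$ and $\alpha+5/(2d)\le\delta_d<1$.

If $B\ge k^2$, the claim follows from \eqref{eq:k}. This includes the case $k>d$, since then $\rho\ge d$ and $k^2\le\rho^2(1+1/d)^2\le\rho^2/(1-2/d)\le B$. We may therefore assume $B<k^2$ and $k\le d$. From $B\ge\max\{2,(k-1)^2\}$ we also obtain
\begin{equation}\label{eq:kB}
k\le B,\qquad k(k-1)\le 3B/2 .
\end{equation}

Put $\kappa=(B-k)/(k(k-1))\in[0,1)$. Since $k\le d$, there are $k$ unit vectors in $\mathbb R^d$ with all pairwise inner products equal to $\kappa$. Let $\bs w_1,\dots,\bs w_k$ be their images under one uniformly random orthogonal matrix. Their sum $\bs W$ is uniform on the sphere of radius $\sqrt B$. In \eqref{eq:hard} take
\[
(c_m,\bs\mu_m)=(0,\,G\bs w_m)\ \text{ for }m\le k,\qquad
(c_m,\bs\mu_m)=\Big(\frac{cM}{M-k},\,\bs0\Big)\ \text{ for }m>k .
\]
The inequality $k\le\rho_*$ gives $cMR\le G(M-k)$ and $Gk/(cM)\le R$. Hence (ind) holds, and $\bth^*=G\bs W/(cM)\in\Theta$.

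Fix a history. For $m\le k$, the input $\bs X_m$ is a function of $\bs w_m$ alone, and $\E_{\bs\mu}\|\bs X_m-\E_{\bs\mu}\bs X_m\|^2\le T\bar P$. Lemma~\ref{lem:sphere}(b) and \eqref{eq:kB} give
\[
\E_{\bs\mu}J\le\frac{T\bar P}{\sigma^2}\Big(k+k(k-1)\Big(\kappa+\frac1{d-1}\Big)\Big)
\le\frac{T\bar PB}{\sigma^2}\Big(1+\frac{3}{2(d-1)}\Big)\le\frac{T\bar PB}{\sigma^2(1-3/(2d))}.
\]
Let $\Lambda$ be the last expression divided by $1-1/d$. By Markov's inequality, $\Pr_{\bs\mu}\{J\le\Lambda\}\ge1/d$.

The history also fixes $\bs v=cM\bth_T/G$, and success means $\|\bs W-\bs v\|\le\rho$. This is impossible if $\bs v=\bs0$, because $B>\rho^2$. Otherwise, success implies
\[
2\ip{\bs W}{\bs v}\ge B-\rho^2+\|\bs v\|^2\ge2\|\bs v\|\sqrt{B-\rho^2}\ge2\|\bs v\|\sqrt{\alpha B}.
\]
By Lemma~\ref{lem:sphere}(a), its probability under the prior is at most $e^{-d\alpha/2}=1/(2d)$.

Lemma~\ref{lem:com} therefore applies to every protocol with $p=1/(2d)$. As $\Lambda$ is proportional to $T$, the term $\sqrt{2\Lambda/p}$ is $o(T)$, and
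\[
\frac{I_{\rm ind}}{I_0}\le\frac{B}{(1-3/(2d))(1-1/d)}\le\frac{\max\{2,\rho^2\}}{1-\alpha-5/(2d)}\le\frac{\max\{2,\rho^2\}}{1-\delta_d}.
\]

\section{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

(a) Run SA-DSGD with $\gamma=1/4$ and with $n$ independent of $T$, so that $K$ grows linearly in $T$. We have $\|\bs e_j\|\le A_j+\|\bs n_j\|$, where
\[
A_j=\frac1M\sum\nolimits_m\|\bs h_m-\nabla F_m(\bvt_{j-1})\|\in[0,3\bar G]
\]
has conditional mean at most $\nu/\sqrt n$. The $\bs n_j$ are independent Gaussian vectors, with variance at most $2\bar G^2\sigma^2/(M^2n\bar P)$ per coordinate. Fix $n$ so large that the conditional mean of $A_j$ and the mean of $\|\bs n_j\|$ are both at most $c\sqrt\varepsilon/4$. By the Azuma--Hoeffding inequality and Gaussian concentration, both $K^{-1}\sum_jA_j$ and $K^{-1}\sum_j\|\bs n_j\|$ are at most $c\sqrt\varepsilon/3$, except with probability $e^{-\Omega(K)}$. Lemma~\ref{lem:sgd}(a) then gives success once $G/\sqrt K\le c\sqrt\varepsilon/3$.

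(b) Take $r\in(\sqrt\varepsilon,R_*)$, a unit vector $\bs u$, and $F_m(\bth)=c\|\bth\|^2/2\mp cr\ip{\bs u}{\bth}$, with minimizers $\pm r\bs u$. Independently for all $m$ and $t$, let $\bs g_m(t)=c\bth_t\mp(cr/\alpha)\bs u$ with probability $\alpha$, and $\bs g_m(t)=c\bth_t$ otherwise. These gradients are unbiased, and $\E\|\bs g_m(t)\|\le c(R+r)\le G$. Couple the two instances through the same randomness. With probability at least $(1-\alpha)^{MT}$ they give the same output, which fails for at least one of them. Hence $p_T^*\ge(1-\alpha)^{MT}/2$, and we let $\alpha\to0$.

\end{document}
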